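# Semi-Supervised Learning with Arbitrary Log-Concave Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the cluster assumption can be exploited in polynomial time, in any dimension, whenever the clusters are log-concave. The data come from a mixture of log-concave distributions with weights bounded below and with arbitrary, unrelated covariances. Each pair of clusters is separated, up to mass $\epsilon$, by a slab whose width is a fixed but arbitrarily small fraction of the distance between the two means across it. From unlabeled examples alone we recover the clusters with error $\epsilon$ in time $d^{C}\mathrm{poly}(1/\epsilon)$. The number of labels then needed does not depend on the dimension $d$. For example, a bounded number of convex bodies can be told apart in polynomial time if they stay disjoint when each is enlarged by one percent.

At any fixed accuracy, the algorithm also separates clusters whose covariances differ enough, and it tolerates a small constant fraction of outliers. This extends polynomial time robust clustering from non-spherical Gaussians to all log-concave distributions. The main tool is a dictionary of polynomially many directions, computed from unlabeled data, that reproduces every low dimensional projection up to independent Gaussian noise.

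## 1. Introduction

The cluster assumption says that labels change only across regions of low density. Sinha and Belkin (2009) turned it into an algorithm. Building on (Shi, Belkin, and Yu 2009), they obtain from unlabeled data one representative function for each cluster, and spend labels only on a sparse combination of these functions. Their analysis requires the clusters to be concentrated in balls at distance of order $\omega\sqrt d$, where $\omega$ is the kernel bandwidth. They note that this resembles the requirement of (Dasgupta 1999) and is not tight. This leaves a basic question: in high dimension, is a low density valley enough by itself to compute the representative functions efficiently?

The known answers need more. Methods based on density estimation (Rigollet 2007; Singh, Nowak, and Zhu 2008) use exponentially many examples in $d$. Algorithms for log-concave and more general clusters (Kannan, Salmasian, and Vempala 2005; Achlioptas and McSherry 2005; Kothari, Steinhardt, and Steurer 2018; Diakonikolas et al. 2023) need the means to be far apart compared with the largest standard deviation of the clusters in any direction.

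Affine invariant guarantees are known for Gaussians (Brubaker and Vempala 2008; Moitra and Valiant 2010; see also Belkin and Sinha 2010). Bakshi et al. (2020) extended them, with robustness to outliers, to clusters whose anti-concentration and hypercontractivity have sum-of-squares certificates. Beyond affine images of rotation invariant laws, Bakshi et al. (2024) obtained quasi-polynomial time for a class that includes certain product measures and $\ell_p$ balls. The closest result on thin valleys is that of Cao and Vempala (2023). They recover a band deleted from one coordinate of an affinely transformed product of identical symmetric log-concave laws, in time that is also polynomial in the inverse mass of the band.

In this paper we answer the question for all log-concave clusters (Theorems 4 and 5). We assume no parametric form, product structure, symmetry or common scale. The exponent of $d$ depends on the smallest weight and on the relative width of the valleys. It is very large, so the contribution is a theorem on tractability and not a practical method.

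Section 2 describes the algorithm and Section 3 analyzes it. Section 4 gives examples showing what cannot be improved, and Section 5 concludes. Proofs are in the Appendix.

## 2. Semi-supervised Learning Framework

### 2.1 Outline of the idea

Call a function a *probe* if its variance on every cluster is at most one. If the values of a probe on the data have a long gap, then cutting at the gap divides the clusters into two groups and damages none of them. The difficulty is to find such a probe without knowing the clusters. We proceed as follows.

1. Try polynomial probes of increasing degree. If none has a gap, the cumulant tensors of the whole mixture are bounded as matrices, independently of $d$.
2. Use these bounds to compute a dictionary of directions. Every projection of the data is then close in law to a projection on dictionary directions plus independent Gaussian noise.
3. Gaussian noise cannot create a thin cluster or a valley. So a probe with a gap can be built from a few dictionary directions.
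4. Cut, renormalize each part, and repeat. Use the labels only at the end.

Several ingredients come from earlier work. Alternating normalization with partial clustering is standard for Gaussian mixtures (Brubaker and Vempala 2008; Moitra and Valiant 2010; Bakshi et al. 2020). Our polynomials form an Appell sequence. Such sequences are combined with a Poincaré inequality in (Liu and Li 2022) and (Balasubramanian and Kasiviswanathan 2026), and cumulant bounds for a single log-concave measure are central to (Bizeul, Klartag, and Lehec 2026). The dictionary uses the Gaussian shift proof of the dual Sudakov inequality of (Pajor and Tomczak-Jaegermann 1986). A similar device appears in tensor decomposition (Ma, Shi, and Steurer 2016). The final refinement is a form of self-training (compare Wei et al. 2021).

### 2.2 Algorithm

Let $\mu=\sum_{i=1}^k w_i\mu_i$ be a mixture on $\mathbb R^d$, $d\ge2$, with all $w_i\ge w$. Put $m=\lfloor 1/w\rfloor$, so that $k\le m$. The algorithm knows $w$ and the relative valley width $\gamma$ (Section 3.2), but not $k$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor. For a symmetric tensor $S$ of order $a+a'$, $\|S\|_{a,a'}$ is its operator norm as a $d^a\times d^{a'}$ matrix.

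The main subroutine is **Split**. It has an accuracy parameter $\epsilon\le w/10$. Its other parameters are fixed in the Appendix. Apart from sample sizes and $\lambda$, they do not depend on $d$.

**Step 1.** Put the data in nearly isotropic position, using Theorem 2 below. Draw a sample $T$ of size $n$, with empirical distribution $\hat\mu$. A function $h$ *passes the gap test* at $t$ if

$$\hat\mu(|h-t|\le L)\le \frac w4\qquad\text{and}\qquad \frac w2\le\hat\mu(h>t)\le1-\frac w2,\tag{1}$$

where $L=2/\sqrt\epsilon$. As soon as a tested function passes, Split returns the set $\{h>t\}$.

**Step 2.** For symmetric tensors $c_1,\dots,c_p$, define symmetric tensor valued polynomials $A_a$ by

$$e^{\langle v,x\rangle}\Big(1+\sum_{a=1}^p\langle c_a,v^{\otimes a}\rangle\Big)=\sum_{a\ge0}\langle A_a(x),v^{\otimes a}\rangle.\tag{2}$$

The function $Y_a=(A_a-c_a)/(\sqrt K B^{a-1})$ depends only on $c_1,\dots,c_{a-1}$. For $a=1,\dots,p$ in turn, compute a list of candidate cluster means of $Y_a$, using Theorem 3 and fresh examples. Test $\langle e,Y_a\rangle$ for every unit vector $e$ along a difference of two candidates. If none passes, take the candidate $z$ minimizing $\max_e|\langle e,z\rangle-\mathrm{median}_{\hat\mu}\langle e,Y_a\rangle|$, and set $c_a=-\sqrt KB^{a-1}z$.

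**Step 3.** By semidefinite programming, find a probability measure $\nu$ on $T$ with

$$\nu\le\frac{\hat\mu}{1-2\delta},\qquad \mathbb E_\nu A_aA_a^{T}\preceq4B^{2a}I\quad(1\le a\le p).\tag{3}$$

**Step 4.** Let $\kappa_q$ be the $q$-th cumulant tensor of $\nu$, and define the seminorm

$$\|r\|_*=\max_{3\le q\le p}\|\kappa_q(r,\cdot,\dots,\cdot)\|_{1,q-2}.$$

Draw polynomially many vectors $y\sim N(0,I/\lambda^2)$. For each $y$ and each $s=0,\dots,J$, compute

$$u_s(y)=\arg\min\{\kappa_2(u,u):\ \|u-y\|_*\le4^{-s}\tau\}.\tag{4}$$

The dictionary $\mathcal D$ consists of those $u_s(y)$ with norm at most 4.

**Step 5.** For $z,b\in\mathbb R^m$ let $H_b(z)=\min_j(z_j-b_j)$. Let $\phi$ equal 0 below $-\Delta/2$, equal 1 above $\Delta/2$, and be linear in between. Test all functions

$$C_1^{-1}\log|\langle u,x\rangle-b|,\qquad u\in\mathcal D,\ b\in\mathbb R,\tag{5}$$

and all functions

$$\Lambda\,\phi(H_b(Ux))\qquad\text{such that}\qquad\hat\mu\big(|H_b(Ux)|\le\Delta/2\big)\le\beta,\tag{6}$$

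where $U$ has $m$ rows taken from $\mathcal D$ and $b\in\mathbb R^m$. If none passes, report a single cluster.

For fixed $u$ or $U$, the outcome of the tests is constant on the faces of an arrangement of $O(nm)$ hyperplanes in the parameters $(b,e^{C_1t})$ or $(b,t)$. There are at most $m+1$ parameters, so the search takes polynomial time. Throughout, we use exact arithmetic and treat convex programs as solvable in polynomial time.

---

**Algorithm for Semi-supervised Learning**

**Input:** unlabeled examples and $l$ labeled examples

**Parameters:** $w,\gamma,\epsilon$

1. Start with the region $\mathbb R^d$. Apply Split to the unlabeled examples that fall in the current region, and recurse on both parts. Call the final regions $R_1,R_2,\dots$.
2. If all pairs of clusters are assumed to have valleys, refine the regions by repeatedly solving the linear programs (10) of Appendix F.
3. Let $\hat y_i$ be the majority label in $R_i$. Output $f=\sum_i\hat y_i\mathbf 1_{R_i}$.

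---

The indicators $\mathbf 1_{R_i}$ take the place of the representative eigenfunctions of Sinha and Belkin.

## 3. Analysis of the Algorithm

We use three known theorems. "With high probability" means that the failure probability can be made smaller than any given constant by adjusting the other constants.

The first is the recent solution of the Kannan–Lovász–Simonovits conjecture. Another proof is given in (Balasubramanian and Kasiviswanathan 2026).

**Theorem 1. (Bizeul, Klartag, and Lehec 2026)** *There is an absolute constant $C_0\ge1$ such that every log-concave $X$ and every locally Lipschitz, square integrable $f$ satisfy $\mathrm{Var}f(X)\le C_0\|\mathrm{Cov}X\|\,\mathbb E|\nabla f(X)|^2$.*

**Theorem 2. (Kothari, Steinhardt, and Steurer 2018)** *Let $X$ have nonsingular covariance. Suppose that $C(\mathbb E\langle v,X-z\rangle^2)^2-\mathbb E\langle v,X-z\rangle^4$ is a sum of squares in $v$ for every $z$, and that $\|\ell(X)\|_8\le C\|\ell(X)\|_2$ for affine $\ell$. There is $c=c(C)>0$ with the following property. From examples of any law within total variation distance $c$ of that of $X$, one can compute in polynomial time, with high probability, affine coordinates in which*

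$$|\mathbb EX|\le1,\qquad \tfrac12I\preceq\mathrm{Cov}X\preceq2I.\tag{7}$$

**Theorem 3. (Charikar, Steinhardt, and Valiant 2017)** *Suppose a law on $\mathbb R^N$ dominates $\alpha$ times a probability measure with covariance at most $\sigma^2I$. From examples of this law one can compute, in time $\mathrm{poly}(N/\alpha)$, a list of $O(1/\alpha)$ points. With high probability one of them is within $O(\sigma/\alpha)$ of the mean of that measure.*

We also use standard facts about a real log-concave variable $Y$ with standard deviation $\sigma$. Its distribution function is log-concave, its density is at most $1/\sigma$, and $\mathbb P(Y\le\mathbb EY)\ge1/e$ (Lovász and Vempala 2007). By (Carbery and Wright 2001), $\mathbb P(|Y|\le s\|Y\|_2)=O(s)$, and polynomials of degree $p$ in a log-concave vector satisfy $\|f\|_4=O_p(\|f\|_2)$. The small ball bound and Markov's inequality give an absolute constant $C_1$ with

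$$\mathbb E\log^2\big(|Y|/\|Y\|_2\big)\le C_1^2.\tag{8}$$

### 3.1 Brief Overview of the Analysis

Every function that Split tests is a probe, so every cut it makes is safe. We must show that it finds a cut whenever two or more clusters are present.

If Step 2 finds no cut, the dictionary is available, and there are two cases. If some cluster is very thin in some direction, a function of the form (5) has a gap. Otherwise all clusters have comparable covariances. Then all valleys have width bounded below in the current coordinates, and a function of the form (6) has a gap.

Recursion gives any constant accuracy. From there, log-concavity of the tails lets us halve the error repeatedly without raising the exponent of $d$.

### 3.2 Separation Requirement

Write $\mathbb E_i$, $\mathrm{Var}_i$, $\bar x_i$ and $\Sigma_i$ for the expectation, variance, mean and covariance under $\mu_i$.

**Assumption 1.** *Each $\mu_i$ has a log-concave density and $w_i\ge w$. The unlabeled examples are drawn independently from a law $\mu'$ with $d_{TV}(\mu',\mu)\le\eta$.*

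We say that $\mu_i$ and $\mu_j$ have a *$(\gamma,\eta)$-valley* if some affine function $\ell$ satisfies

$$\mu_i(\ell<1)\le\eta,\qquad\mu_j(\ell>-1)\le\eta,\qquad\mathbb E_i\ell-\mathbb E_j\ell\le2/\gamma.$$

Thus the slab $\{|\ell|<1\}$ takes up at least a fraction $\gamma$ of the way from one mean to the other. We call the pair *$(\gamma,\eta)$-separated* if it has such a valley, or if $|\Sigma_i^{-1/2}\Sigma_j\Sigma_i^{-1/2}-I|\ge1/\eta$ for one of the two orders of $i,j$.

**Assumption 2.** *Every pair of clusters is $(\gamma,\eta)$-separated.*

The condition is affine invariant, and for each pair it involves only those two clusters. It includes the following cases.

**Lemma 1.**

1. *Let $\gamma\le1$. If two convex bodies stay disjoint after dilation by $1+\gamma$ about their centroids, their uniform distributions have a $(\gamma/2,0)$-valley.*
2. *If, in some direction, two means differ by at least $3/\sqrt\eta$ times the larger standard deviation in that direction, the pair has a $(1/3,\eta)$-valley.*
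3. *For every $\eta>0$, two Gaussians whose total variation distance is close enough to 1, in terms of $\eta$ only, are $(1/3,\eta)$-separated.*

### 3.3 Finite Sample Results

In this subsection Split receives examples from a law within total variation distance $\delta$ of a log-concave mixture $\mu$ with weights at least $w$. We take $p\ge4$ and $\delta\le w/30$, with $\delta$ also small enough for Theorem 2. No separation is assumed yet.

Call a set *simple* if it is a Boolean combination of at most $2m$ polynomial inequalities of degree at most $p$. Call the sample $T$ *good* if two conditions hold:

- $|\hat\mu(S)-\mu(S)|\le3\delta$ for all simple sets $S$.
- Some subset of at least $(1-2\delta)n$ points gives $f^2$ an average of at most $3\mathbb E_\mu f^2$, for all polynomials $f$ of degree at most $p$.

**Lemma 2.** *Theorem 2 applies to $\mu$ with a constant depending only on $w$. If $n\ge d^{C(w,p)}/\delta^3$, then $T$ is good with probability at least $1-\delta$.*

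From now on we assume (7) and that $T$ is good. Then $\Sigma_i\preceq(2/w)I$, so by Theorem 1 every cluster has Poincaré constant at most $K=2C_0/w$. A set $S$ is an *$\epsilon$-split* if each $\mu_i(S)$ is either at most $\epsilon$ or at least $1-\epsilon$, and both cases occur.

**Lemma 3.** *Let $h$ be a probe of one of the forms tested by Split. If it passes the gap test at $t$, then $\{h>t\}$ is an $\epsilon$-split. If two of the means $\mathbb E_ih$ differ by more than $4mL$, then it passes at some $t$.*

**Lemma 4.** *There is $B=B(w,\epsilon)\ge1$, independent of $p$ and $d$, such that the following holds with high probability. Every function tested in Step 2 is a probe. If none passes, then for all $i$, all $a\le p$ and all symmetric tensors $S$,*

$$\mathbb E_i\langle A_a,S\rangle^2\le B^{2a}|S|^2.\tag{9}$$

A mixture with an empty valley satisfies no Poincaré inequality. The next lemma shows that (9) still gives the cumulant bounds that such an inequality would give.

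**Lemma 5.** *If (9) holds, then (3) is feasible. Every solution $\nu$ agrees with $\mu$ within $5\delta$ on simple sets, and*

$$|\kappa_1|\le8B,\qquad\|\kappa_q\|_{a,q-a}\le q!\,(8B)^q\quad(1\le a<q\le p).$$

*If $\delta$ is small enough in terms of $w$ and $B$, then also $\frac14I\preceq\kappa_2\preceq4I$.*

These bounds yield the dictionary. Below, $W_1$ is the Wasserstein distance.

**Lemma 6.** *Given $B,m$ and $\xi>0$, there are $p,\tau,J$ such that Step 4, run for polynomial time on a measure $\nu$ with all the cumulant bounds of Lemma 5, has the following property. Fix a matrix $V$ with $m$ unit rows. With high probability there is a matrix $U$ with rows in $\mathcal D$ such that, for $X\sim\nu$,*

$$W_1(VX,\ UX+G)\le\xi.$$

*Here $G$ is a Gaussian vector, independent of $X$, with the mean and covariance of $(V-U)X$.*

### 3.4 Recovery and Concentration Results

Combining the lemmas gives the guarantee for one call of Split.

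**Proposition 1.** *For all $w,\gamma$ and $\epsilon\le w/10$ there is $\delta=\delta(w,\gamma,\epsilon)>0$ such that the following holds under Assumptions 1 and 2 with $\eta\le\delta$. Split runs in time polynomial in $d$. With high probability it returns an $\epsilon$-split if $k\ge2$, and reports a single cluster if $k=1$.*

The next two theorems are our main results. The running times also bound the number of unlabeled examples, and the regions are numbered to match the clusters.

**Theorem 4.** *For all $w,\gamma,\epsilon>0$ there are $\eta>0$ and $C$ such that the following holds in every dimension. Under Assumptions 1 and 2, the recursion runs in time $d^C$. With probability at least $0.99$ it returns exactly $k$ disjoint regions, with $\mu_i(R_i)\ge1-\epsilon$ for all $i$.*

By Lemma 1, this includes robust clustering of Gaussian mixtures whose components are nearly disjoint in total variation. In that special case the exponent of (Bakshi et al. 2020) is much better than ours.

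When all pairs have valleys, the exponent is independent of the accuracy, and the error is no larger than the mass allowed in the valleys.

**Theorem 5.** *For all $w,\gamma>0$ there are $\epsilon_0>0$ and $C$ such that the following holds for every $d$ and every $\epsilon\le\epsilon_0$. Suppose Assumption 1 holds with $\eta=\epsilon$, and every pair of clusters has a $(\gamma,\epsilon)$-valley. Then the algorithm runs in time $d^C\mathrm{poly}(1/\epsilon)$. With probability at least $0.98$ it returns $k$ disjoint regions, each an intersection of $k-1$ halfspaces, with $\mu_i(R_i)\ge1-\epsilon$ for all $i$.*

For the convex bodies of Lemma 1 the hypothesis holds for every $\epsilon$. Hence any polynomial number of new points can be clustered in polynomial time, with high probability without a single mistake.

Finally, suppose cluster $i$ has label $y_i\in\{-1,1\}$. A labeled example is a pair $(X,Y)$, where $X\sim\mu$ comes from cluster $I$ and $\mathbb P(Y\ne y_I\mid I)\le1/4$.

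**Corollary 1.** *Given regions as in Theorem 4 or 5 with $\epsilon\le w/4$, the classifier built from $l$ labeled examples satisfies*

$$\mathbb P(f(X)\ne y_I)\le\epsilon+e^{-lw/80},$$

*where the probability is over the labeled examples and a new point.*

This is the division of labor that Sinha and Belkin described, with a polynomial rate in the unlabeled examples and an exponential rate in the labeled ones. It now holds without a separation that grows with the dimension.

## 4. Examples

### 4.1 No valley

Cut a standard Gaussian by an unknown hyperplane through the origin. The two halves are disjoint log-concave clusters, but the unlabeled data carry no information about the cut. So disjointness alone cannot replace the condition $\gamma>0$.

### 4.2 A hidden valley

Opening a thin valley in this example shows two things. The unlabeled data save a number of labels that is linear in $d$. Also, for statistical query algorithms, the exponent must depend on $\gamma$ even when $k=2$.

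**Proposition 2.** *For every $q\ge2$ there are $\gamma>0$ and, for all large $d$, a family of mixtures of two log-concave clusters with equal weights, opposite labels and a $(\gamma,0)$-valley, such that:*

1. *without unlabeled data, error below $1/16$ requires $\Omega(d)$ noiseless labeled examples;*
2. *a statistical query algorithm that distinguishes the unlabeled mixtures from a standard Gaussian needs $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(q)}$.*

## 5. Conclusion

For log-concave clusters, a low density valley of any fixed relative width is enough to learn one representative function per cluster in polynomial time. This holds however the clusters are scaled and oriented. The method keeps the plan of Sinha and Belkin, but builds its functions from a dictionary derived from cumulants instead of from kernel eigenvectors.

Lemma 6 uses a compactness argument, so we give no explicit values for the exponent $C$ or the tolerated mass $\eta$. Their true dependence on $w$ and $\gamma$ remains open.

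## Appendix

### A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** (1) Take a linear functional separating the dilated bodies. Let $D$ be the difference of its values at the centroids. Let $h_1,h_2$ be the extents of the original bodies from their centroids towards each other, measured by this functional. Then $D\ge(1+\gamma)(h_1+h_2)$. The empty slab has width $D-h_1-h_2\ge\gamma D/(1+\gamma)\ge\gamma D/2$.

(2) Take $\ell$ along the given direction, with values $\pm3$ at the means. Its standard deviations are at most $2\sqrt\eta$. Apply Chebyshev's inequality.

(3) Suppose the pair is not $(1/3,\eta)$-separated. Then the eigenvalues $\rho_j$ of $\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}$ are bounded above and below, and $\sum_j(\rho_j-1)^2$ is bounded. By (2), the Mahalanobis distance between the means is bounded too. All these bounds depend only on $\eta$. Hence the Kullback–Leibler divergence is bounded, and the total variation distance is bounded away from 1. ∎

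We also record a consequence of the definition of a valley. If $\ell$ defines a $(\gamma,\eta)$-valley with $\eta\le1/5$, then on both clusters

$$|\mathbb E\ell|\le2/\gamma,\qquad\sqrt{\mathrm{Var}\,\ell}\le16/\gamma.\tag{V}$$

Indeed, let $\sigma^2=\mathrm{Var}_i\ell$. Then $\mu_i(\ell<\mathbb E_i\ell-\sigma/8)\ge1/e-1/8>1/5$, so $\mathbb E_i\ell\ge1+\sigma/8$. The symmetric bound holds for $\mu_j$, and the two means differ by at most $2/\gamma$.

**Proof of Lemma 2.** For isotropic log-concave $Y$ and symmetric $M$, Theorem 1 gives $4C_0|M|^2-\mathrm{Var}(Y^TMY)\ge0$. A nonnegative quadratic form in $M$ is a sum of squares. Substituting $M=vv^T$ shows that $(4C_0+1)|v|^4-\mathbb E\langle v,Y\rangle^4$ is a sum of squares.

Put $Q_i(v)=\mathbb E_i\langle v,X-z\rangle^2$ and $C'=8(4C_0+1)$. The form $8(s^4+t^4)-(s+t)^4$ is a sum of squares, and so is any product of nonnegative quadratic forms. Therefore, in

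$$\mathbb E_\mu\langle v,X-z\rangle^4\le C'\sum_iw_iQ_i^2\le\frac{C'}w\Big(\sum_iw_iQ_i\Big)^2,$$

both differences are sums of squares. Moment comparisons for polynomials pass from the clusters to $\mu$ at the cost of a factor depending on $w$. This gives the eighth moment condition.

Next, couple $T$ with a sample of size $n$ from $\mu$. Except with probability $e^{-\delta n/3}$, they differ in at most $2\delta n$ points. Simple sets have VC dimension $O_m(d^{O(p)})$, so the clean sample estimates all their probabilities within $\delta$, except with probability $\delta/3$. This gives the first condition.

Take an orthonormal basis of the polynomials of degree at most $p$ in $L^2(\mu)$. Its elements have fourth moments $O_{w,p}(1)$. By Chebyshev's inequality, its Gram matrix on the clean sample is at most $2I$, except with probability $\delta/3$. The points common to both samples then satisfy the second condition, because $2/(1-2\delta)\le3$. ∎

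**Proof of Lemma 3.** All sets appearing in (1) are simple, and $3\delta\le w/10$. By Chebyshev's inequality, $\mu_i(|h-\mathbb E_ih|\ge L/2)\le\epsilon$.

Suppose $h$ passes at $t$. If some $\mathbb E_ih$ were within $L/2$ of $t$, the window $\{|h-t|\le L\}$ would have empirical mass at least $0.9w-3\delta>w/4$. So each cluster has mass at least $1-\epsilon$ on the side of its mean. If all means were on one side, the other side would have empirical mass at most $\epsilon+3\delta<w/2$.

Conversely, suppose two means differ by more than $4mL$. Then two consecutive means differ by more than $4L$. Let $t$ be their midpoint. The window has empirical mass at most $\epsilon+3\delta\le w/4$, and each side has empirical mass at least $0.9w-3\delta\ge w/2$. ∎

### B. Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** We use induction on $a$. Since $A_0=1$, (9) holds for $a=0$. Differentiating (2) in $x_j$ gives

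$$\partial_j\langle A_a,S\rangle=\langle A_{a-1},S_j\rangle,$$

where the $S_j$ are the slices of $S$, so that $\sum_j|S_j|^2=|S|^2$. The Poincaré inequality and (9) for $a-1$ give $\mathrm{Var}_i\langle A_a,S\rangle\le KB^{2a-2}|S|^2$. Thus $Y_a$ has covariance at most $I$ on every cluster, and the tested functions are probes.

Let $z_i=\mathbb E_iY_a$. The measure $\min(\mu',w_i\mu_i)$ has mass at least $w_i-\delta\ge w_i/2$, so its normalization is at most $2\mu_i$. Under this normalization $Y_a$ has covariance at most $2I$, and its mean is within $\sqrt2$ of $z_i$. By Theorem 3, with high probability every $z_i$ is within $\rho=O(1/w)$ of some candidate $z_i'$.

Suppose no test passes. If $z_i'\ne z_j'$, the unit vector $e$ along their difference satisfies $\langle e,z_i-z_j\rangle\ge|z_i-z_j|-4\rho$. By Lemma 3,

$$|z_i-z_j|\le D:=4mL+4\rho.$$

This bound also holds when $z_i'=z_j'$.

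For any unit $e$, Chebyshev's inequality places at least $3/4$ of the $\mu$-mass of $\langle e,Y_a\rangle$ within $D+2$ of $\langle e,z_1\rangle$. So the empirical median lies there too. The objective in Step 2 is therefore at most $D+2+\rho$ at $z_1'$, and hence at the minimizer $z$. Using the direction of $z-z_1'$ gives $|z-z_1'|\le2(D+2+\rho)$. Consequently $|z-z_i|\le3D+3\rho+4$ for all $i$.

Since $A_a=\sqrt KB^{a-1}(Y_a-z)$, (9) holds for $a$ with $B=\sqrt K(3D+3\rho+5)$. ∎

**Proof of Lemma 5.** The uniform measure on the subset in the definition of a good sample satisfies (3). Any solution has $d_{TV}(\nu,\hat\mu)\le2\delta$, which gives the claim on simple sets. Since $A_1=x+c_1$,

$$|\kappa_1|\le|\mathbb E_\mu X|+|\mathbb E_\mu A_1|+|\mathbb E_\nu A_1|\le1+3B\le8B.$$

Let $M(v)=\mathbb E_\nu e^{\langle v,X\rangle}$, and let $c(v)$ be the polynomial in parentheses in (2). Then

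$$M(u+v)\,c(u)\,c(v)=\sum_{a,a'\ge0}\langle u^{\otimes a},\Gamma_{a,a'}v^{\otimes a'}\rangle,\qquad\Gamma_{a,a'}=\mathbb E_\nu A_aA_{a'}^T.$$

Here $\Gamma_{0,0}=1$. By (3) and Cauchy–Schwarz, $\|\Gamma_{a,a'}\|\le(2B)^{a+a'}$ for $a,a'\le p$.

Take logarithms, and compare the terms of degree $a\ge1$ in $u$ and $a'\ge1$ in $v$, where $q=a+a'\le p$. On the left, $\log c(u)$ and $\log c(v)$ contribute nothing. The term is $\langle\kappa_q,u^{\otimes a}\otimes v^{\otimes a'}\rangle/(a!\,a'!)$.

On the right, we get a sum over sequences of nonzero pairs $(a_j,a_j')$ with total $(a,a')$. Each sequence contributes the bilinear form of $\bigotimes_j\Gamma_{a_j,a_j'}$, with a coefficient of modulus at most 1. This matrix has norm at most $(2B)^q$. A sequence is determined by a binary word of length $q$ and a set of cut points, so there are at most $4^q$ sequences.

Tensor powers span the symmetric tensors, and $\kappa_q$ is symmetric. Hence $\|\kappa_q\|_{a,a'}\le a!\,a'!\,(8B)^q$.

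Finally, in every unit direction, $\mu$ and $\nu$ have fourth moments $O_{w,B}(1)$, and their distribution functions differ by at most $5\delta$. Integrating the tails shows that their first two moments differ by $O_{w,B}(\sqrt\delta)$. Together with (7), this gives the bounds on $\kappa_2$. ∎

### C. Proof of Lemma 6

For now let $p\ge4$ and $\tau\le1$ be arbitrary. Put $J=\lceil100m/\tau^2\rceil$ and $\tau_s=4^{-s}\tau$. Let $v_1,\dots,v_m$ be the rows of $V$.

*Each $v_j$ is close to some draw in the seminorm.* Let $T_i$ be the $d\times d^{q-2}$ matrix obtained by fixing the first index of $\kappa_q$ to be $i$. Then

$$\Big\|\sum_iT_iT_i^T\Big\|=\|\kappa_q\|_{1,q-1}^2,\qquad\Big\|\sum_iT_i^TT_i\Big\|=\|\kappa_q\|_{2,q-2}^2.$$

If both are at most $\sigma^2$ and $g$ is a standard Gaussian vector, then $\mathbb E\|\sum_ig_iT_i\|\le\sigma\sqrt{2\log(d+d^{q-2})}$ (Tropp 2015, Theorem 4.1.1). Summing over $q$ gives

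$$\mathbb E\|g\|_*\le W:=C(p,B)\sqrt{\log d}.$$

Set $\lambda=2W/\tau_J$. The symmetric set $E=\{g:\|g\|_*\le2W\}$ has Gaussian measure at least $1/2$. By symmetry,

$$\mathbb P(g\in E+\lambda v_j)=e^{-\lambda^2/2}\,\mathbb E\big[\mathbf 1_E(g)\cosh(\lambda\langle v_j,g\rangle)\big]\ge\tfrac12e^{-\lambda^2/2}.$$

Since $\lambda^2=O(\log d)$, this probability is at least $d^{-O(1)}$. So with high probability, polynomially many draws include vectors $y_1,\dots,y_m$ with $\|y_j-v_j\|_*\le\tau_J$.

*At some scale the residuals are nearly uncorrelated with the dictionary vectors.* The vector $v_j$ is feasible in (4) for $y_j$ and every $s\le J$. So the optimal values $P_{j,s}$ lie in $[0,4]$, and all $u_s(y_j)$ have norm at most 4. The values are nondecreasing in $s$. Hence some $s<J$ has

$$\sum_j(P_{j,s+1}-P_{j,s})\le4m/J.$$

Put $u_j=u_{s+1}(y_j)\in\mathcal D$ and $r_j=v_j-u_j$. Then

$$\|r_j\|_*\le2\tau_{s+1}\le\tau,\qquad|r_j|\le5,\qquad\kappa_2(r_j,r_j)\le16.$$

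For $|t|\le1$, the vector $u_j+tr_i$ is feasible for $y_j$ at scale $s$, because $3\tau_{s+1}\le\tau_s$. Therefore

$$2t\,\kappa_2(u_j,r_i)+16t^2\ge-4m/J.$$

Taking $t=\pm\sqrt{m/J}$ gives $|\kappa_2(u_j,r_i)|\le10\sqrt{m/J}\le\tau$.

*The residuals are nearly Gaussian and independent.* Let $Z=UX$ and $N=(V-U)X$. We have shown three facts about the coordinates of $(Z,N)\in\mathbb R^{2m}$:

- every joint cumulant of order $q\le p$ has modulus at most $q!(40B)^q$;
- every joint cumulant of order $3\le q\le p$ that involves a coordinate of $N$ has modulus at most $5^q\tau$;
- $|\mathrm{Cov}(Z_j,N_i)|\le\tau$ for all $i,j$.

We claim that these facts imply $W_1(Z+N,Z+G)\le\xi$, once $p$ is large and $\tau$ is small in terms of $B,m,\xi$.

If not, there is a sequence of counterexamples in $\mathbb R^{2m}$ with $p\to\infty$ and $\tau\to0$. Each moment is eventually bounded along the sequence. So a subsequence converges in law, together with all its moments.

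The cumulants of the limit are at most $q!(40B)^q$, so its moment generating function is finite near the origin and determines its law. By the last two facts, the logarithm of this function is the sum of a function of the $Z$-variables and a quadratic polynomial in the $N$-variables. Thus, in the limit, $N$ is Gaussian and independent of $Z$.

It follows that $Z+N$ and $Z+G$ converge to the same law along the subsequence. Their second moments are bounded, so they also converge in $W_1$. This is a contradiction. ∎

### D. Proof of Proposition 1

The constants $L,K,B$ have already been fixed. Set

$$\theta=\frac{w^{3/2}}{50}e^{-C_1(4mL+2)},\qquad\Delta=\frac{\gamma\theta}{16},\qquad\Lambda=\frac{10mL}{\sqrt w},\qquad\beta=\frac{w\Delta^2}{32K\Lambda^2}.$$

Next choose $\xi$ small enough in terms of these constants. Then take $p,\tau,J$ from Lemma 6. Finally choose $\delta$ small enough in terms of all of them. None of these choices depends on $d$, so the running time is polynomial.

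**Every tested function is a probe.** For Step 2 this is Lemma 4. For (5) it follows from (8). A function $h$ of the form (6) is $4\Lambda/\Delta$-Lipschitz and locally constant outside the band $\{|H_b(Ux)|\le\Delta/2\}$. This band has $\mu_i$-mass at most $(\beta+3\delta)/w\le2\beta/w$. So

$$\mathrm{Var}_ih\le K\cdot\frac{16\Lambda^2}{\Delta^2}\cdot\frac{2\beta}{w}=1.$$

By Lemma 3, any set returned is an $\epsilon$-split. In particular no set is returned when $k=1$.

Now let $k\ge2$, and suppose no test passes in Step 2. Then (9) and Lemmas 5 and 6 apply. We show that a test passes in Step 5.

**Case 1: $v^T\Sigma_iv\le\theta^2$ for some $i$ and some unit vector $v$.**

Apply Lemma 6 with all rows equal to $v$, and keep the first coordinate. This gives $u\in\mathcal D$ and a real Gaussian $G$.

With $b_0=\langle v,\bar x_i\rangle$, we have $\mu(|\langle v,x\rangle-b_0|\le2\theta)\ge3w/4$. Take a $1/\theta$-Lipschitz test function that equals 1 within $2\theta$ of $b_0$ and vanishes beyond $3\theta$. It gives, for $X\sim\nu$,

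$$\mathbb P\big(|\langle u,X\rangle+G-b_0|\le3\theta\big)\ge\frac{3w}4-5\delta-\frac\xi\theta\ge\frac w2.$$

Since $G$ is Gaussian and independent of $X$, its standard deviation is at most $5\theta/w$. Its variance is $\kappa_2(v-u,v-u)\ge|v-u|^2/4$. Hence $|v-u|\le10\theta/w\le1/2$.

Let $b=\langle u,\bar x_i\rangle$ and $t_j=\|\langle u,x\rangle-b\|_{L^2(\mu_j)}$. Then

$$t_i\le\theta+|v-u|\sqrt{2/w}\le16\,\theta w^{-3/2}.$$

By (7), $\sum_jw_jt_j^2\ge|u|^2/2\ge1/8$, so $t_j\ge1/3$ for some $j$. By (8), the mean of the function (5) on cluster $j$ is within 1 of $C_1^{-1}\log t_j$, and likewise for cluster $i$. These two means therefore differ by at least

$$C_1^{-1}\log\frac{w^{3/2}}{48\theta}-2>4mL.$$

The function passes by Lemma 3.

**Case 2: $\Sigma_i\succeq\theta^2I$ for all $i$.**

By (2), $A_2-\frac12A_1\otimes A_1$ is constant. By (9), $|\mathbb E_iA_a|\le B^a$. It follows that $|\Sigma_i-\Sigma_j|\le6B^2$, and so

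$$|\Sigma_i^{-1/2}\Sigma_j\Sigma_i^{-1/2}-I|\le6B^2/\theta^2<1/\delta.$$

By Assumption 2, every pair therefore has a $(\gamma,\delta)$-valley. By (V), the affine functions defining these valleys have gradients of norm at most $16/(\gamma\theta)=1/\Delta$.

Normalize the $k-1$ functions that separate cluster 1 from the others, and repeat some of them to get $m$ functions $\langle v_j,x\rangle-b_j$ with $|v_j|=1$. Let $V$ have rows $v_j$, and let $H=H_b$. Then $H(Vx)\ge\Delta$ on cluster 1, and $H(Vx)\le-\Delta$ on each other cluster, in each case except with probability $m\delta$. Hence

$$\nu\big(|H(Vx)|<\Delta\big)\le(m+5)\delta,\qquad\nu\big(\pm H(Vx)\ge\Delta\big)\ge w-(m+5)\delta.$$

Take $U$ and $G$ from Lemma 6. Put $Z=UX$ with $X\sim\nu$, and $F=\phi\circ H$. A $2/\Delta$-Lipschitz test function gives

$$\mathbb P\big(|H(Z+G)|\le\Delta/2\big)\le\zeta:=(m+5)\delta+2\xi/\Delta.$$

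The variable $F(VX)$ takes each of the values 0 and 1 with probability at least $w-(m+5)\delta$. Since $F$ is $1/\Delta$-Lipschitz with values in $[0,1]$,

$$\mathrm{Var}F(Z+G)\ge\frac{w-(m+5)\delta}2-\frac{4\xi}\Delta\ge\frac w3.$$

Let $G'$ be an independent copy of $G$. The covariance of $G$ has norm at most $16m$, and $F$ is locally constant outside $\{|H|\le\Delta/2\}$. The Gaussian Poincaré inequality, applied for fixed $Z$, gives

$$\mathbb E\big(F(Z+G)-F(Z+G')\big)^2\le32m\zeta/\Delta^2.$$

By Markov's inequality, some value $g$ of $G'$ satisfies both

$$\mathbb P\big(|H(Z+g)|\le\Delta/2\big)\le3\zeta,\qquad\mathbb E\big(F(Z+G)-F(Z+g)\big)^2\le96m\zeta/\Delta^2.$$

Consider $h(x)=\Lambda F(Ux+g)=\Lambda\phi(H_{b-g}(Ux))$. Its band has empirical mass at most $3\zeta+2\delta\le\beta$, so $h$ is among the functions (6).

For small $\zeta$, the second inequality gives $\mathrm{Var}_\nu F(UX+g)\ge w/4$. The level sets of $h$ are simple, so replacing $\nu$ by $\mu$ changes this variance by at most $15\delta$. Thus

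$$\mathrm{Var}_\mu h\ge\Lambda^2w/5=20m^2L^2>1+(4mL)^2.$$

Since $h$ is a probe, two of its cluster means must differ by more than $4mL$. It passes by Lemma 3. ∎

### E. Proof of Theorem 4

Say that a region $R$ *isolates* a nonempty set $\mathcal I$ of clusters with error $\alpha$ if $\mu_i(R)\ge1-\alpha$ for $i\in\mathcal I$, and $\mu_i(R)\le\alpha$ otherwise. In that case the measures $\mathbf 1_R\mu'$ and $\sum_{i\in\mathcal I}w_i\mu_i$ are at $L^1$ distance at most $2\eta+\alpha$. The second has mass at least $w$. After normalization,

$$d_{TV}\big(\mu'(\cdot\mid R),\ \mu_{\mathcal I}\big)\le(2\eta+\alpha)/w,\tag{R}$$

where $\mu_{\mathcal I}$ is the mixture of the clusters in $\mathcal I$. Its weights are at least $w$, and it inherits Assumption 2.

We may assume $\epsilon\le w/10$. Set $\alpha_m=\epsilon$, and for $t=m-1,\dots,0$ set

$$\alpha_t=\min\Big\{\frac{\alpha_{t+1}}2,\ \frac w3\,\delta\Big(w,\gamma,\frac{\alpha_{t+1}}2\Big)\Big\}.$$

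Take $\eta=\alpha_0$. At depth $t$, call Split with accuracy $\alpha_{t+1}/2$, on fresh examples that fall in the current region.

We claim that every region at depth $t$ isolates a set of clusters with error $\alpha_t$. This holds at the root. If it holds for $R$ and $\mathcal I$, then Proposition 1 applies by (R). If $|\mathcal I|=1$, the recursion stops at $R$. Otherwise Split divides $\mathcal I$ into two nonempty parts, and the two new regions isolate them with error at most $\alpha_t+\alpha_{t+1}/2\le\alpha_{t+1}$.

The depth is therefore at most $k-1$, there are fewer than $2m$ calls, and the final regions correspond to the individual clusters. Every region has $\mu'$-mass at least $w/2$, so drawing examples from it costs only a constant factor. A union bound over the calls completes the proof. ∎

### F. Proofs of Theorem 5 and Corollary 1

**Proof of Theorem 5.** We will choose an even $p$ depending on $\gamma$, and then a small $\alpha_*$ depending on $w$ and $\gamma$. Take $\epsilon_0\le\alpha_*$ small enough that Theorem 4 applies with accuracy $\alpha_*$.

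For each resulting region $R_i$, run Steps 1 and 2 of Split once, with smallest weight 1, accuracy $1/10$ and degree $p$. By (R), the input is close to the single cluster $\mu_i$, so no test passes. With high probability we obtain coordinates satisfying (7) and polynomials satisfying (9) for $\mu_i$. Here $B$ is an absolute constant. These coordinates and polynomials are kept for all later rounds.

*One round.* Suppose the current regions are disjoint and satisfy $\mu_i(R_i)\ge1-\alpha$, where $\epsilon\le\alpha\le\alpha_*$. Put $\delta=3\alpha/w$. By (R), the examples in $R_i$ have a law within $\delta$ of $\mu_i$. Draw a fresh sample of them, of the size in Lemma 2, and solve (3) to get a measure $\nu_i$. By Lemma 5, $\nu_i$ agrees with $\mu_i$ within $5\delta$ on halfspaces.

Let $\ell^*$ define the valley between clusters $i$ and $j$. In the coordinates of either cluster, (V) and (7) show that its gradient and constant term are $O(1/\gamma)$. By the cumulant bounds of Lemma 5, for even $q\le p$ there is $M_q\ge1$, depending only on $q$ and $\gamma$, with

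$$\|\ell^*\|_{L^q(\nu_i)}\le M_q,\qquad\|\ell^*\|_{L^q(\nu_j)}\le M_q.$$

Put $s=1/(8M_2)$, and fix an even $p\ge2/s$. For $i<j$, let $\ell_{ij}=-\ell_{ji}$ be an affine function solving the linear program

$$\min_\ell\ \mathbb E_{\nu_i}(1-\ell)_++\mathbb E_{\nu_j}(1+\ell)_+\qquad\text{s.t.}\qquad\mathbb E_{\nu_i}|\ell|\le M_2,\quad\mathbb E_{\nu_j}|\ell|\le M_2.\tag{10}$$

The function $\ell^*$ is feasible. Each of its two losses is nonzero on a set of mass at most $\epsilon+5\delta\le6\delta$. By Hölder's inequality, the optimum is at most $2(1+M_p)(6\delta)^{1-1/p}$.

Let $\Phi(t)=\mu_i(\ell_{ij}\le t)$. Markov's inequality under $\nu_i$ gives

$$\Phi(1/2)\le C\alpha^{1-1/p},\qquad\Phi(4M_2)\ge\tfrac34-5\delta\ge\tfrac12,$$

where $C$ depends only on $w$ and $\gamma$. The function $\Phi$ is log-concave, and $1/2=s\cdot4M_2$. So $\Phi(1/2)\ge\Phi(0)^{1-s}\Phi(4M_2)^s$, and

$$\Phi(0)\le\big(2C\alpha^{1-s/2}\big)^{1/(1-s)}.$$

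The exponent of $\alpha$ is larger than 1. For small enough $\alpha_*$ we therefore have $\Phi(0)\le\alpha/(2m)$. The same argument applies with $i$ and $j$ exchanged. The new regions

$$R_i=\{x:\ \ell_{ij}(x)>0\ \text{for all}\ j\ne i\}$$

are disjoint and satisfy $\mu_i(R_i)\ge1-\alpha/2$.

*Iteration.* Start from $\alpha=\alpha_*$ and halve $\alpha$ until it falls below $\epsilon$. There are $O(\log(1/\epsilon))$ rounds, each taking time $d^{O(1)}\mathrm{poly}(1/\epsilon)$. By Lemma 2, their failure probabilities form a geometric series with sum $O(m\alpha_*/w)$. This is below $0.005$ for small $\alpha_*$. ∎

**Proof of Corollary 1.** Fix $i$, and for one labeled example put $Z=y_iY\mathbf 1_{R_i}(X)$. The events $\{X\in R_i\}$ and $\{I=i\}$ differ with probability at most $\epsilon\le w_i/4$. Hence $\mathbb EZ\ge w_i/4$ and $\mathbb EZ^2\le5w_i/4$, so

$$\mathbb Ee^{-Z/10}\le1-\frac{\mathbb EZ}{10}+\frac{\mathbb EZ^2}{100}\le1-\frac{w_i}{80}.$$

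The vote in $R_i$ is therefore wrong or tied with probability at most $e^{-lw/80}$. A new point falls outside the region of its cluster with probability at most $\epsilon$. ∎

### G. Proof of Proposition 2

Let $\varphi$ be the standard normal density. Let $\psi\ge0$ be a nonzero smooth even function supported on $1\le|t|\le2$. The matrix $(\int t^{a+a'}\psi\varphi)_{0\le a,a'\le q}$ is positive definite. So there is a unique polynomial $P$ of degree at most $q$ with

$$\int t^a\psi P\varphi=\int_{-\gamma}^{\gamma}t^a\varphi\qquad(0\le a\le q).$$

It is even, and its coefficients are $O_q(\gamma)$.

For small $\gamma$ we have $|\psi P|\le1/2$, and $\varphi(1+\psi P)$ is log-concave. Its restriction to $|t|\ge\gamma$ is a probability density with the first $q$ moments of $\varphi$. For a unit vector $v$, let $\mu^v$ have this density along $v$ and be independently standard Gaussian on $v^\perp$. Its two halves are log-concave with equal weights. Since $\mathbb E|\langle v,X\rangle|\le1$, the function $\langle v,x\rangle/\gamma$ defines a $(\gamma,0)$-valley.

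(1) Choose $2^{\Omega(d)}$ directions with pairwise angles at least $\pi/3$. For any two of them and small $\gamma$, the labelings disagree on a set outside both slabs of Gaussian mass at least $1/4$. On this set both densities are at least half the Gaussian density. So the errors of any classifier under the two laws sum to at least $1/8$, and a classifier with error below $1/16$ identifies the direction.

One labeled example has density at most 3 with respect to a Gaussian point with a random label. It therefore carries at most $\log3$ nats of information about the direction. Fano's inequality gives the bound $\Omega(d)$.

(2) Diakonikolas, Kane, and Stewart (2017) prove this lower bound whenever the law along a hidden direction matches the first $q$ Gaussian moments and has bounded $\chi^2$-divergence from $\varphi$. Both conditions hold here. ∎
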